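\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{claim}{Claim}

\newcommand{\tO}{\widetilde{O}}
\newcommand{\tR}{\widetilde{R}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\step}{{\normalfont\textbf{Step}}}
\DeclareMathOperator{\Exp}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{High-Accuracy Sampling from a Graph Sparsifier, and a\\ Quantum Speedup for Uniformly Convex Gradient Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A spectral sparsifier approximates the Laplacian quadratic form of a graph, and whatever is computed from it normally inherits the approximation error.
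We ask whether the randomness of the sparsifier can remove this error when the task is to sample the Gaussian free field, the distribution defined by the quadratic form.
We show that it can.
From $O(n\log^4(n/\delta))$ edges of an $n$-node graph, sampled by effective resistance, we produce a vector whose law (averaged over the choice of edges) is within total variation distance $\delta$ of the free field of the \emph{original} graph.
The same holds for non-Gaussian gradient fields whose edge potentials are even and have second derivatives between two positive constants.

For connected graphs with $m$ edges and polynomially bounded integer weights, and with classical real arithmetic at unit cost, this gives a quantum sampler for these fields with runtime $\tO(\sqrt{mn})$.
We prove a matching lower bound.
It also gives a classical algorithm that draws $k$ samples in time $\tO(m+kn)$.
An adaptive version handles external sources and asymmetric potentials, and yields a quantum Laplacian solver whose error is Gaussian up to $\delta$.
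\end{abstract}

\section{Introduction and Summary}

Let $G$ be a weighted graph with $n$ nodes, $m$ edges and Laplacian $L$.
Spielman and Srivastava~\cite{SS} showed that $\tO(n/\epsilon^2)$ edges, sampled according to their effective resistances and then reweighted, preserve the quadratic form $x^TLx$ up to a factor $1\pm\epsilon$.
Apers and de Wolf~\cite{AW} showed that a quantum algorithm can draw this sample in time $\tO(\sqrt{mn}/\epsilon)$, and that this is optimal.
Their speedups for cut problems and Laplacian systems substitute the sparsifier for the graph, so higher accuracy costs a polynomial in $1/\epsilon$.

Their algorithm delivers more than these applications use.
Its output has a prescribed \emph{distribution}, in which each edge appears independently with a known probability.
Can this be used to solve a problem about $x^TLx$ to high accuracy from a sparsifier of low accuracy?

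We study this question for the distribution that the quadratic form defines.
Fix a ground node $o$ with $x_o=0$.
The \emph{Gaussian free field} of $G$ has density proportional to $\exp(-x^TLx/2)$.
It describes thermal fluctuations of a network of springs, and it is a standard prior for learning on graphs~\cite{ZGL}.
It is the case $U_e(t)=t^2/2$, $b=0$ of the \emph{gradient field}
\begin{equation}\label{eq:field}
\pi(x)\ \propto\ \exp\Big(b^Tx-\sum_{e=(u,v)}w_e\,U_e(x_u-x_v)\Big).
\end{equation}
We call $b$ the \emph{source}.
A potential $U\in C^2(\real)$ is \emph{$\kappa$-admissible} if $U(0)=U'(0)=0$ and $1\le U''\le\kappa$.
Even admissible potentials give the Ginzburg--Landau interface models of statistical physics~\cite{FS}.

Substitution does not give high accuracy here.
Any connected reweighted subgraph of the complete graph that omits half of the edges has a free field at total variation distance at least $1/200$ from the correct one.\footnote{By~\cite{DMR} the distance is at least $\frac1{100}\min\{1,(\sum_i(\gamma_i-1)^2)^{1/2}\}$, where the $\gamma_i$ are the eigenvalues of the subgraph's Laplacian $L'$ relative to $L$. For the complete graph this sum equals $\|L'-L\|_F^2/n^2\ge 1/4$, with ungrounded Laplacians.}
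We show that a different use of the sampled edges does.

\subsection{Main Result and Applications}

Throughout, the weights are nonnegative integers bounded by $\poly(n)$, and the edges of positive weight connect $G$.
Classical real arithmetic and evaluations of $U_e$ have unit cost, and quantum algorithms have adjacency-list access and QRAM as in~\cite{AW} (see Section~\ref{sec:model}).
We say \emph{$\delta$-close} for ``within total variation distance $\delta$'', where $\delta\le1/2$.
The notation $\tO$ hides polylogarithmic factors in all parameters, including $1/\delta$.

Let $R_e$ be the effective resistance of $e$, and fix estimates $\tR_e\in[R_e,2R_e]$.
A \emph{$\Lambda$-sample} of $G$ contains each triple $(e,w_e,\tR_e)$ independently with probability $\min(1,\Lambda w_e\tR_e)$.
Its expected size is at most $2\Lambda n$.
This is the object computed in~\cite{AW}, with $\Lambda\in\Theta(\log(n)/\epsilon^2)$.

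\begin{theorem}[Sampling from a sparsifier]\label{thm:main}
Let the potentials be even and $\kappa$-admissible, and let $b=0$.
For some $\Lambda\in O(\kappa^2\log^4(n\kappa/\delta))$ there is a classical algorithm that sees only a $\Lambda$-sample of $G$ and the potentials of the sampled edges, runs in time $\tO(\kappa^2n)$, and outputs a vector whose law is $\delta$-close to the field $\pi$ of $G$.
\end{theorem}

\noindent
The law is taken over both the edge sample and the coins of the algorithm.
Since the edge sample does not depend on the potentials, we can draw it with existing algorithms.

\begin{theorem}[Quantum and classical samplers]\label{thm:algs}
Let the potentials be even and $\kappa$-admissible, and let $b=0$.
An output $\delta$-close to $k$ independent samples of $\pi$ can be produced in quantum time $\tO(\kappa\sqrt{kmn}+k\kappa^2n)$, and in classical time $\tO(m+k\kappa^2n)$.
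\end{theorem}

For one sample and constant $\kappa$, both bounds are optimal up to polylog-factors.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $2n\le m\le n^2/4$, and put the same even $\kappa$-admissible potential on all edges, with $\kappa\le n$ and $b=0$.
Sampling $(1/4)$-close to $\pi$ on all graphs with $n$ nodes and at most $m$ edges requires $\Omega(\sqrt{mn})$ quantum queries, and $\Omega(m)$ classical queries.
\end{theorem}

If edges are sampled adaptively, we can allow a source and drop the symmetry.

\begin{theorem}[Sources and asymmetric potentials]\label{thm:general}
Let the potentials be $\kappa$-admissible.
Given $b$ and a number $\cE\ge b^TL^{-1}b$, where $L$ is grounded at $o$, set $N=n+\cE$.
Then one can sample $\delta$-close to $\pi$ in quantum time $\tO(\kappa^{3/2}\sqrt{mN}+\kappa^2N)$.
If the derivatives $U_e'$ can also be evaluated, then one can do so in classical time $\tO(\kappa m+\kappa^2n)$.
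\end{theorem}

One consequence is a quantum Laplacian solver with the same runtime as that of~\cite{AW}, but whose error is $\delta$-close to a centered Gaussian.
Such an error is spread evenly over all directions, which gives better estimates of individual voltages.
Table~\ref{tab} lists some of the resulting bounds.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
 & For comparison & Quantum (this work)\\
\hline
Gaussian free field & $\tO(m)$, classical~\cite{CCLPT} & $\tO(\sqrt{mn})$\\
\hline
Even gradient field, $\kappa\in O(1)$ & $\tO(m)$, classical (this work) & $\tO(\sqrt{mn})$\\
\hline
One effective resistance & $\tO(\sqrt{mn}/\epsilon)$, quantum~\cite{AW} & $\tO(\sqrt{mn}+\sqrt m/\epsilon)$\\
\hline
Resistance oracle & $\tO(\sqrt{mn}/\epsilon+n/\epsilon^4)$, quantum~\cite{AW} & $\tO(\sqrt{mn}/\epsilon)$\\
\hline
\end{tabular}
\caption{Time complexities. The fields have $b=0$. Resistances are estimated to relative error $\epsilon\ge\sqrt{n/m}$.}\label{tab}
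\end{table}

\subsection{Sampling Algorithm}

The basic move takes a vector $x$ and measures $x_u-x_v$, with Gaussian noise, on a Poisson sample of the edges.
It discards each measurement with a probability that depends on the value read.
It then draws a new $x$ from the Gaussian least-squares posterior of the surviving measurements, \emph{ignoring the censoring}.
This takes one Laplacian solve in a sparse graph.

Ignoring the censoring biases the result, and we design the bias.
Under a Poisson process, the likelihood of the survivors contains the factor $e^{-Z(x)}$, where $Z(x)$ is their expected number.
This is a sum over all edges of $G$, sampled or not.
If $Z(x)$ is a constant minus the energy of $x$, then the factor cancels the Gibbs weight, and the move preserves the Gibbs measure exactly.

To represent a general potential in this way we use logarithmically many noise levels.
Measurements of variance $s$ are needed only at a rate proportional to $s$, so every level carries the same expected information.
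Talagrand's transport inequality then gives a convergence rate with no polynomial dependence on $n$.

Because $Z(x)\ge0$, we can represent each potential only on a bounded window, and the truncated energy is not convex.
We therefore run the move inside the proximal sampler of Lee, Shen and Tian~\cite{LST}, whose quadratic term restores convexity.
An edge with window $r_e$ must be sampled at a rate proportional to $w_er_e^2$, and the field fluctuates by about $\sqrt{R_e}$ across $e$.
This is why the Spielman--Srivastava probabilities are the right ones.

\subsection{Matching Lower Bound}

We hide at most one heavy edge in each of $n/2$ adjacency lists.
A heavy edge pins its node to the ground, so one sample of the field reveals which lists contain one.
The bound then follows from Ambainis's adversary method~\cite{Amb}.

\subsection{Prior Work}

The closest results concern random spanning trees.
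Anari, Liu and Vuong~\cite{ALV} sample a tree in time $\tO(n)$ after $\tO(m)$ preprocessing.
Apers, Gao, Ji and Liu~\cite{AGJL} do so in quantum time $\tO(\sqrt{mn})$, and Hamoudi, Tanasa and Teganahally Sridhara~\cite{HTS} prepare the corresponding quantum state with as many queries.
Our hard instance is similar to the one in~\cite{HTS}.
A spanning tree is itself a small set of edges, so it can be resampled inside a random superset of itself.
A field is a vector on the nodes, and needs a different mechanism.

Gaussians with a Laplacian precision matrix can be sampled in time $\tO(m)$ per sample, see Cheng, Cheng, Liu, Peng and Teng~\cite{CCLPT}.
For non-Gaussian fields one can precondition by $L$ and apply a general log-concave sampler, for instance with $\tO(\kappa\sqrt n)$ gradient evaluations~\cite{AC,FYC}, each of which reads all edges.
Chen, Chewi, Daskalakis and Rakhlin~\cite{CCDR} obtain high accuracy from stochastic gradients.
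Their bound includes the gradient variance, which is of order $n^2$ for a single sampled edge.
The bounds for coordinate Gibbs sampling~\cite{ALZ}, and for the quantum sampler of Liu, Wang and Ji~\cite{LWJ}, depend on the conditioning of the graph.
We are not aware of an earlier near-linear time sampler for non-Gaussian admissible fields on general graphs, nor of an analogue of Theorem~\ref{thm:main} for the Gaussian one.

Several of our ingredients are borrowed.
Cancelling bounded factors of a Gibbs measure with Poisson auxiliary variables is the idea behind the minibatching scheme of Zhang and De Sa~\cite{ZD}.
Donner and Opper~\cite{DO} use a marked Poisson process to make a conditional distribution Gaussian, and Biskup and Spohn~\cite{BS} study gradient fields that are mixtures of free fields.
We use the analysis of the proximal sampler in~\cite{LST,CCSW}.
Our contribution is the multiscale censoring rule, its convergence bound, and the choice of windows that ties it to sparsification.

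\subsection{Open Questions}

\begin{itemize}
\item Is there a counterpart for cut sparsifiers? Natural targets are the potential $U(t)=|t|$, and a random cut drawn with probability exponentially small in its value. Neither is covered here.
\item What is the right dependence on $\kappa$ in Theorem~\ref{thm:main}?
\end{itemize}

\subsection{Roadmap}

Section~\ref{sec:prelim} collects the results that we use.
Section~\ref{sec:alg} proves Theorems~\ref{thm:main} and~\ref{thm:algs}, and Section~\ref{sec:refined} proves Theorem~\ref{thm:general}.
The lower bound is in Section~\ref{sec:lower} and the applications are in Section~\ref{sec:apps}.
Appendix~\ref{app} accounts for the error of the Laplacian solver.

\section{Preliminaries}\label{sec:prelim}

We may assume that $\kappa$ is an integer.
Let $N=n+\cE$, with $\cE=0$ if $b=0$.
For a large absolute constant $C$ we set
\[
J=\lceil C\log(N\kappa/\delta)\rceil,\quad \beta=21\kappa,\quad \lambda=\beta(J+1),\quad T=4\lambda J+1,\quad D=\sqrt{\lambda NJ}.
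\]
A quantity is \emph{negligible} if it is at most $2^{-J/2}\poly(N,\kappa,J)$, for a polynomial independent of $C$.
A sum of $\poly(N,\kappa,J)$ negligible errors is negligible, and it is below $\delta$ when $C$ is large enough.

\subsection{Computational Model and Quantum Algorithms}\label{sec:model}

We use the model of~\cite{AW}: a classical controller, coherent queries to the adjacency lists and weights, and a classical memory that can be read in superposition.
Since the output is continuous, we let the controller compute with real numbers (including $\exp$, $\log$ and square roots), draw uniform and Gaussian variables, and evaluate the potentials, all at unit cost.
The quantum subroutines handle only numbers of $\tO(1)$ bits and never evaluate a potential.

\begin{fact}[{\cite[Section 4]{AW}}]\label{fact:AW}
There are quantum algorithms for the following tasks, with error probability $2^{-J}$.
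\begin{enumerate}
\item[(a)] In time $\tO(\sqrt{mn})$, build a data structure that returns, for any two nodes and in time $\tO(1)$, a dyadic estimate $\tR\in[R,2R]$ of their effective resistance $R$.
\item[(b)] Given probabilities $p_e$ of $\tO(1)$ bits that are computable in time $\tO(1)$, and a bound $s\ge\max(n,\sum_ep_e)$, list in time $\tO(\sqrt{ms})$ a set containing each edge $e$ independently with probability $p_e$.
\end{enumerate}
\end{fact}

\noindent
The error probabilities in~\cite{AW} are larger.
To reduce them, take medians over $O(J)$ independent data structures in (a).
In (b), repeat the Grover search $O(J)$ times with the same random string.
Classically, (a) takes time $\tO(m)$~\cite{SS}.

\subsection{Graphs and Poisson Samples}\label{sec:poisson}

Vectors are indexed by the $n-1$ nodes other than $o$.
For $e=(u,v)$ define $\chi_e$ by $\chi_e^Tx=x_u-x_v$.
Then
\[
L=\sum_ew_e\chi_e\chi_e^T\succ0,\qquad R_e=\chi_e^TL^{-1}\chi_e,\qquad \sum_ew_eR_e=n-1.
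\]
We write $\|x\|_A=\sqrt{x^TAx}$ and $F(x)=\sum_ew_eU_e(\chi_e^Tx)$, so that $L\preceq\nabla^2F\preceq\kappa L$.

A \emph{Poisson sample with means $\mu_e$} contains an independent $\mathrm{Poisson}(\mu_e)$ number of copies of each edge $e$.
It can be generated from a set that contains each $e$ independently with probability $p_e\ge\min(1,\mu_e)$.
Indeed, retain each listed edge with probability $(1-e^{-\mu_e})/p_e$, and give it a $\mathrm{Poisson}(\mu_e)$ number of copies conditioned on being positive.
Assigning the copies independently to classes splits a Poisson sample into independent Poisson samples.

Take a Poisson sample with means $27Jw_e\tR_e$ and give each copy of $e$ the weight $1/(27J\tR_e)$.
The resulting graph $H$ has $\Exp L_H=L$, and each copy contributes a matrix $\preceq L/(27J)$.
The matrix Chernoff bound~\cite{Tropp}, applied to Poisson variables as limits of binomials, gives $\frac23L\preceq L_H\preceq\frac43L$ except with probability $2ne^{-J}$.
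We call $H$ the \emph{rough sparsifier}, and we condition on this event and on $H$ having $O(Jn)$ edges.
With $M=6\lambda L_H$ we then have
\begin{equation}\label{eq:M}
4\lambda L\preceq M\preceq8\lambda L.
\end{equation}

\subsection{Log-Concave Measures and the Proximal Sampler}

Unless stated otherwise, Lipschitz constants and the Wasserstein distance $W_2$ refer to $\|\cdot\|_M$.
A density $\nu\propto e^{-P}$ is \emph{$\alpha$-log-concave} if $\nabla^2P\succeq\alpha M$.
A random variable $Z$ is \emph{$\sigma^2$-subgaussian} if $\Exp e^{s(Z-\Exp Z)}\le e^{s^2\sigma^2/2}$ for all $s$.
This implies $\mathrm{Var}(Z)\le\sigma^2$ and $\Pr(Z-\Exp Z>a)\le e^{-a^2/(2\sigma^2)}$ for $a\ge0$.
We use the joint convexity of the relative entropy $\KL$, data processing, and Pinsker's inequality.
The next two facts hold for any $M\succ0$.

\begin{fact}[see~\cite{BGL}]\label{fact:lc}
If $\nu\propto e^{-P}$ is $\alpha$-log-concave, then for all distributions $\mu$ (with a smooth positive density in (a)):
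\begin{enumerate}
\item[(a)] $\KL(\mu\|\nu)\le\frac1{2\alpha}\Exp_\mu\|\nabla\log(\mu/\nu)\|_{M^{-1}}^2$ \quad(log-Sobolev inequality);
\item[(b)] $W_2^2(\mu,\nu)\le\frac2\alpha\KL(\mu\|\nu)$ \quad(Talagrand's inequality);
\item[(c)] every $K$-Lipschitz function is $(K^2/\alpha)$-subgaussian under $\nu$;
\item[(d)] $(\Exp_\nu\|x\|_M^2)^{1/2}\le\|\nabla P(0)\|_{M^{-1}}/\alpha+\sqrt{n/\alpha}$.
\end{enumerate}
\end{fact}

\noindent
For (d), the mode $x^*$ has norm at most $\|\nabla P(0)\|_{M^{-1}}/\alpha$, and integration by parts gives $\alpha\Exp\|x-x^*\|_M^2\le\Exp\nabla P(x)^T(x-x^*)=n-1$.

Let $\pi_y(x)\propto\pi(x)\exp(-\|x-y\|_M^2/2)$.
The \emph{proximal sampler} is the Markov chain
\begin{equation}\label{eq:prox}
y_t\sim\cN(x_{t-1},M^{-1}),\qquad x_t\sim\pi_{y_t}.
\end{equation}

\begin{fact}[{\cite{LST}, \cite[Theorems 1 and 3]{CCSW}}]\label{fact:prox}
The chain \eqref{eq:prox} preserves $\pi$.
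If $\pi$ is $\alpha$-log-concave, then each step shrinks $W_2(\cdot,\pi)$ by a factor at least $1+\alpha$, and $\KL(\cdot\|\pi)$ by a factor at least $(1+\alpha)^2$.
\end{fact}

\section{Sampling from a Sparsifier}\label{sec:alg}

We first study the chain \eqref{eq:prox} started at $x_0=0$, which we call the \emph{ideal chain}.
We then show how to imitate a draw from $\pi_y$ using sampled edges.
Until Section~\ref{sec:together} the source is arbitrary and the potentials need not be even.

\subsection{The Ideal Chain}

Call $y$ \emph{moderate} if $\|y\|_M\le14D$.

\begin{lemma}\label{lem:ideal}
In the ideal chain:
\begin{enumerate}
\item[(a)] the law of $x_T$ is at negligible total variation distance from $\pi$;
\item[(b)] $\chi_e^Tx_t$ is $2R_e$-subgaussian for all $e$ and $t$;
\item[(c)] each $y_t$ is moderate except with probability $2^{-J}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:M}, $\pi$ is $\alpha$-log-concave with $\alpha=1/(8\lambda)$.
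Fact~\ref{fact:lc}(d), with $L$ in place of $M$, gives $\Exp_\pi\|x\|_L^2\le2N$.
Hence $\Exp_\pi\|x\|_M^2\le16\lambda N$.

(a) Compare the first step with a step started from $\pi$.
By data processing and convexity, $\KL(\mathrm{law}(x_1)\|\pi)\le\frac12\Exp_\pi\|x\|_M^2\le8\lambda N$.
The other $T-1$ steps multiply this by at most $(1+\alpha)^{-J/\alpha}\le2^{-J}$.

(b) We show by induction that $g(x_t)$ is $(1/\alpha)$-subgaussian for every $1$-Lipschitz $g$.
This is trivial for $t=0$.
If it holds for $x_{t-1}$, then conditioning on $x_{t-1}$ and applying Fact~\ref{fact:lc}(c) to the Gaussian increment shows that $1$-Lipschitz functions of $y_t$ are $(1+1/\alpha)$-subgaussian.

The measure $\pi_y$ is $(1+\alpha)$-log-concave.
The derivative of $y\mapsto\Exp_{\pi_y}g$ in direction $h$ is $\mathrm{Cov}_{\pi_y}(g,h^TMx)$, whose absolute value is at most $\|h\|_M/(1+\alpha)$ by Cauchy--Schwarz and Fact~\ref{fact:lc}(c).
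Conditioning on $y_t$, we find that $g(x_t)$ is subgaussian with parameter
\[
\frac1{1+\alpha}+\frac{1+1/\alpha}{(1+\alpha)^2}=\frac1\alpha.
\]
This completes the induction.
The squared Lipschitz constant of $\chi_e^Tx$ is $\|\chi_e\|_{M^{-1}}^2\le R_e/(4\lambda)$, which gives (b).

(c) Contraction in $W_2$ gives $(\Exp\|x_{t-1}\|_M^2)^{1/2}\le2\sqrt{16\lambda N}$, so $\Exp\|y_t\|_M\le8\sqrt{\lambda N}+\sqrt n\le9D$.
We saw that $\|y_t\|_M$ is $9\lambda$-subgaussian.
It therefore exceeds its mean by $5D$ with probability at most $e^{-25J/18}$.
\end{proof}

For positive \emph{windows} $r=(r_e)$ define
\[
S_r=\sum_ew_er_e^2,\qquad \Phi_r(x)=\sum_ew_e\big(|\chi_e^Tx|-r_e\big)_+^2.
\]
The first quantity will govern the number of sampled edges, and the second the error.
Let $\Psi$ denote $\Phi_r$ for the windows $r_e=2\sqrt{JR_e}$.
A centered $\sigma^2$-subgaussian $Z$ satisfies
\[
\Exp(|Z|-a)_+^2\le\int_0^\infty4s\,e^{-(a^2+s^2)/(2\sigma^2)}\,ds=4\sigma^2e^{-a^2/(2\sigma^2)}.
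\]
Summing over the edges gives
\begin{equation}\label{eq:tail}
\Exp\Psi(X)\le8n2^{-J}\quad\text{whenever every $\chi_e^TX$ is centered and $2R_e$-subgaussian.}
\end{equation}

\subsection{Potentials as Censoring Rules}

Call the windows \emph{feasible} if $r_e\ge\sqrt{R_e}$ for all $e$ and $S_r\le2000NJ$.
Fix feasible windows and rescale each to $[-1,1]$ by setting
\[
v_e=\chi_e/r_e,\qquad u_e=w_er_e^2,\qquad f_e(t)=U_e(r_et)/r_e^2.
\]
Then $f_e$ is $\kappa$-admissible, $F(x)=\sum_eu_ef_e(v_e^Tx)$ and $L=\sum_eu_ev_ev_e^T$.

Let $\theta:\real\to[0,1]$ be a $C^2$ function that equals $1$ on $[-1,1]$, vanishes outside $[-2,2]$, and has $|\theta'|\le2$ and $|\theta''|\le6$.
Interpolating with $6s^5-15s^4+10s^3$ gives such a function.
Put $\rho_e=\theta f_e$.
On $[-2,2]$ we have $0\le f_e\le2\kappa$ and $|f_e'|\le2\kappa$, so the product rule gives
\begin{equation}\label{eq:rho}
0\le\rho_e\le2\kappa,\qquad|\rho_e''|\le\beta,\qquad|(f_e-\rho_e)''|\le\beta.
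\end{equation}
Let $\varphi_s$ be the density of $\cN(0,s)$, and let $s_j=2^{-j}$ for $0\le j\le J$.
Our substitutes for $f_e$, $F$ and $\pi_y$ are
\[
\tilde f_e=\varphi_{s_J}*\rho_e,\qquad F_r(x)=\sum_eu_e\tilde f_e(v_e^Tx),\qquad \nu_{y,r}(x)\propto\exp\big(b^Tx-F_r(x)-\tfrac12\|x-y\|_M^2\big).
\]

\begin{lemma}\label{lem:trunc}
The measure $\nu_{y,r}$ is $\frac34$-log-concave, and
\[
\KL(\pi_y\|\nu_{y,r})\le\frac{\beta^2}{3\lambda}\Big(\Exp_{\pi_y}\Phi_r+2^{-J}S_r\Big).
\]
If $y$ is moderate, then $\Exp\|x\|_M^2\le(23D)^2$ under both $\pi_y$ and $\nu_{y,r}$.
\end{lemma}
\begin{proof}
Since $|\tilde f_e''|\le\beta$, we have $\nabla^2F_r\succeq-\beta L\succeq-M/4$.
This gives the first claim.

By \eqref{eq:rho}, $|f_e'(t)-\tilde f_e'(t)|\le\beta(|t|-1)_++\beta2^{-J/2}$.
Cauchy--Schwarz gives $\|\sum_eu_e\Delta_ev_e\|_{L^{-1}}^2\le\sum_eu_e\Delta_e^2$ for any numbers $\Delta_e$.
Together with \eqref{eq:M},
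\[
\|\nabla F(x)-\nabla F_r(x)\|_{M^{-1}}^2\le\frac{\beta^2}{2\lambda}\big(\Phi_r(x)+2^{-J}S_r\big).
\]
The entropy bound now follows from Fact~\ref{fact:lc}(a).

As $\nabla F(0)=0$, the same inequality gives $\|\nabla F_r(0)\|_{M^{-1}}\le1$ for large $C$.
For moderate $y$ both measures thus have $\|\nabla P(0)\|_{M^{-1}}\le14D+\sqrt{\cE}+1\le16D$, and Fact~\ref{fact:lc}(d) gives the last claim.
\end{proof}

Next we define the \emph{censoring rule}.
A reading $z\in\real$ on edge $e$ at level $j$ is kept with probability
\begin{equation}\label{eq:rule}
\frac12-\frac{\rho_e(z)}\beta\quad\text{if }j=0,\qquad\quad
\frac12+\frac{\rho_e(z+h)+\rho_e(z-h)-2\rho_e(z)}{2\beta h^2}\quad\text{if }j\ge1.
\end{equation}
Here $h$ is the length of a fresh three-dimensional Gaussian vector with covariance $s_jI$.
By \eqref{eq:rho} both expressions lie in $[0,1]$, and they need at most three evaluations of $U_e$.
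Let $q_{e,j}(z)$ be the probability of keeping the reading, averaged over $h$.

\begin{lemma}\label{lem:tele}
For every edge, $\ \sum_{j=0}^J\beta s_j\,(\varphi_{s_j}*q_{e,j})=\frac\beta2\sum_{j=0}^Js_j-\tilde f_e$.
\end{lemma}
\begin{proof}
The density of $h$ on $(0,\infty)$ is $2(h^2/s_j)\varphi_{s_j}(h)$.
For $j\ge1$ this gives
\[
\beta s_j\big(q_{e,j}-\tfrac12\big)=\varphi_{s_j}*\rho_e-\rho_e.
\]
Convolving with $\varphi_{s_j}$ turns the right side into $\varphi_{s_{j-1}}*\rho_e-\varphi_{s_j}*\rho_e$.
The corresponding term for $j=0$ is $-\varphi_{s_0}*\rho_e$.
The sum telescopes to $-\tilde f_e$.
\end{proof}

\subsection{Censored Least Squares}

\begin{algorithm}[H]
\caption{$x=\step(y,r)$}\label{alg:step}
\begin{algorithmic}[1]
\State let $x=0$
\For{$J$ rounds}
\State for each edge $e$ and level $0\le j\le J$, create $\mathrm{Poisson}(\beta s_ju_e)$ probes, independently
\State for each probe $(e,j)$, draw a reading $z\sim\cN(v_e^Tx,s_j)$
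\State apply the rule \eqref{eq:rule} to each reading; let $A$ be the set of kept triples $(e,j,z)$
\State draw a new $x$ from the Gaussian density proportional to
\[
\exp\Big(b^Tx-\tfrac12\|x-y\|_M^2-\sum_{(e,j,z)\in A}\frac{(v_e^Tx-z)^2}{2s_j}\Big)
\]
\EndFor
\State return $x$
\end{algorithmic}
\end{algorithm}

An edge without probes plays no role in a round, and the probes do not depend on $x$ or $y$.
Let $K$ be the Markov kernel of one round, and write $\nu=\nu_{y,r}$.

\begin{lemma}\label{lem:stat}
$\nu K=\nu$.
\end{lemma}
\begin{proof}
Given $x$, the set $A$ arises by independent marking and thinning of a Poisson sample.
It is therefore a Poisson process, with intensity
\[
\iota_x(e,j,z)=\beta s_ju_e\,q_{e,j}(z)\,\varphi_{s_j}(z-v_e^Tx).
\]
By Lemma~\ref{lem:tele} its total mass is $|\iota_x|=c-F_r(x)$, where $c$ does not depend on $x$.
The density of the law of $A$ given $x$, with respect to its law given $0$, is
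\[
e^{|\iota_0|-|\iota_x|}\prod_{a\in A}\frac{\iota_x(a)}{\iota_0(a)}
=e^{F_r(x)-F_r(0)}\prod_{(e,j,z)\in A}\frac{\varphi_{s_j}(z-v_e^Tx)}{\varphi_{s_j}(z)}.
\]
When we multiply this by $\nu(x)$, the term $F_r(x)$ cancels.
What remains is proportional, as a function of $x$, to the density in step~6.
So if $x\sim\nu$, then step~6 draws from the conditional law of $x$ given $A$, and the new $x$ again has law $\nu$.
\end{proof}

\begin{lemma}\label{lem:mix}
If $y$ is moderate and $r$ is feasible, then the output of $\step(y,r)$ is at negligible total variation distance from $\nu_{y,r}$.
Moreover, $\Exp\|x\|_M^2\le(46D)^2$ after every round.
\end{lemma}
\begin{proof}
A round depends on $x$ only through the list of all probes and readings, before censoring.
For two starting points $x,x'$ the probes have the same law, and the readings are Gaussians with shifted means.
By data processing,
\[
\KL\big(K(x,\cdot)\,\|\,K(x',\cdot)\big)
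\le\sum_{e,j}\beta s_ju_e\,\frac{(v_e^T(x-x'))^2}{2s_j}
=\frac\lambda2\|x-x'\|_L^2\le\frac18\|x-x'\|_M^2.
\]
Average over an optimal coupling of a distribution $\mu$ with $\nu$.
Joint convexity, Lemma~\ref{lem:stat} and Fact~\ref{fact:lc}(b) give
\[
\tfrac38W_2^2(\mu K,\nu)\le\KL(\mu K\|\nu)\le\tfrac18W_2^2(\mu,\nu).
\]
Thus each round divides $W_2^2(\cdot,\nu)$ by at least $3$.
Initially $W_2\le23D$ by Lemma~\ref{lem:trunc}, so the output has relative entropy at most $3^{1-J}(23D)^2/8$.
The moment bound follows from the triangle inequality for $W_2$.
\end{proof}

\subsection{Using a Single Edge Sample}\label{sec:together}

\begin{algorithm}[H]
\caption{Sampler for even potentials and $b=0$}\label{alg:main}
\begin{algorithmic}[1]
\State build the rough sparsifier and the matrix $M$; let $x=0$ and $r_e=2(J\tR_e)^{1/2}$
\For{$t=1,\dots,T$}
\State draw $y\sim\cN(x,M^{-1})$ and set $x=\step(y,r)$
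\EndFor
\State return $x$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We begin with correctness.
The windows are feasible, since $S_r\le8Jn$, and they satisfy $\Phi_r\le\Psi$.
Couple Algorithm~\ref{alg:main} with the ideal chain until they first differ.
The probability that they ever differ is at most
\[
\sum_{t=1}^T\Exp\Big[d_{\mathrm{TV}}\big(\step(y_t,r),\nu_{y_t,r}\big)+d_{\mathrm{TV}}\big(\nu_{y_t,r},\pi_{y_t}\big)\Big],
\]
where $y_t$ is distributed as in the ideal chain.
The first terms are negligible by Lemmas~\ref{lem:ideal}(c) and~\ref{lem:mix}.

For the second terms we use the symmetry.
Since the potentials are even and $b=0$, the ideal $x_t$ has the same law as $-x_t$, so it is centered.
By Lemma~\ref{lem:ideal}(b) and \eqref{eq:tail},
\[
\Exp\big[\Exp_{\pi_{y_t}}\Phi_r\big]=\Exp\Phi_r(x_t)\le8n2^{-J}.
\]
Lemma~\ref{lem:trunc} and the inequalities of Pinsker and Jensen show that the second terms are negligible too.
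With Lemma~\ref{lem:ideal}(a), the output is at negligible distance from $\pi$.

Now we count edges.
The rough sparsifier and the probes of the $TJ$ rounds are independent Poisson samples whose means are fixed in advance.
On edge $e$ these means add up to at most
\[
(27J+TJ\cdot2\beta\cdot4J)\,w_e\tR_e=:\Lambda w_e\tR_e,\qquad\Lambda\in O(\kappa^2J^4).
\]
By Section~\ref{sec:poisson}, all of them can be generated from one $\Lambda$-sample.
The algorithm needs $r_e$ and $U_e$ only on the sampled edges.

We abort if the $\Lambda$-sample or the number of copies exceeds $12\Lambda n$, which has negligible probability.
Each of the $T(J+1)\in\tO(\kappa)$ Gaussian vectors has a precision matrix that is the Laplacian of $H$, scaled, plus at most one edge for each probe of that round.
By Appendix~\ref{app} it can be drawn in time near-linear in the size of this graph, with negligible error.
The total time is $\tO(\kappa n+\Lambda n)=\tO(\kappa^2n)$.
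\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algs}]
Use accuracy $\delta/(2k)$ and compute the estimates $\tR_e$ once.
Draw one Poisson sample with $k$ times the means above and split it into $k$ parts.
Given correct estimates, the $k$ runs of Algorithm~\ref{alg:main} are independent, and together they take time $\tO(k\kappa^2n)$.
Quantumly, Fact~\ref{fact:AW} provides the estimates and a $(k\Lambda)$-sample in time $\tO(\sqrt{k\Lambda mn})$.
Classically, we compute all $w_e\tR_e$ and their prefix sums in time $\tO(m)$, draw the total number of copies, and locate each copy by binary search.
\end{proof}

\section{Refined Sampling Algorithm}\label{sec:refined}

Without symmetry the field need not be centered, and the windows must also cover its unknown mean.
We find suitable windows by iteration: a sample drawn with the wrong windows tells us how to choose better ones.

For a vector $c$ with $\|c\|_M\le25D$, let $r(c)$ be windows satisfying
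\[
1\le\frac{r_e(c)}{|\chi_e^Tc|+4(J\tR_e)^{1/2}}\le2.
\]
The slack lets us compute a dyadic $r_e(c)$ in time $\tO(1)$ from a copy of $c$ rounded to $O(J)$ bits per entry.
These windows are feasible, because $S_{r(c)}\le8\|c\|_L^2+256Jn\le1506NJ$.

\begin{algorithm}[H]
\caption{Sampler for $\pi_y$ with adaptive windows}\label{alg:adapt}
\begin{algorithmic}[1]
\State let $c_0=0$
\For{$i=1,\dots,J$}
\State \textbf{if} $\|c_{i-1}\|_M>25D$ \textbf{then} abort \textbf{else} set $c_i=\step(y,r(c_{i-1}))$
\EndFor
\State return $c_J$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:adapt}
If $y$ is moderate, then the output of Algorithm~\ref{alg:adapt} is at negligible total variation distance from $\pi_y$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:mix} we may assume that $c_i$ is drawn exactly from $\nu_{y,r(c_{i-1})}$.
By Lemma~\ref{lem:trunc} and Fact~\ref{fact:lc}(c), each $c_i$ fails the norm test with probability at most $2^{-J}$.

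Fix a vector $c$ that passes the test and let $r=r(c)$.
Let $a$ and $a'$ be the means of $\pi_y$ and $\nu_{y,r}$.
Both measures are $\frac34$-log-concave, so under either one $\chi_e^Tx$ is subgaussian with parameter $R_e/(3\lambda)\le2R_e$.
Hence \eqref{eq:tail} applies to both after centering.

From $|\chi_e^Tx|\le|\chi_e^Tc|+|\chi_e^T(x-a)|+|\chi_e^T(c-a)|$ we get $\Phi_r(x)\le2\Psi(x-a)+2\Psi(c-a)$.
With $\eta=2016NJ2^{-J}$, Lemma~\ref{lem:trunc} gives
\begin{equation}\label{eq:klc}
\KL(\pi_y\|\nu_{y,r})\le\frac{\beta^2}{3\lambda}\big(2\Psi(c-a)+\eta\big).
\end{equation}
Using \eqref{eq:M}, Fact~\ref{fact:lc}(b) and $\beta/\lambda\le1/2$, we deduce
\[
\|a'-a\|_L^2\le\frac{W_2^2(\pi_y,\nu_{y,r})}{4\lambda}\le\frac{2}{3\lambda}\KL(\pi_y\|\nu_{y,r})\le\frac{2\Psi(c-a)+\eta}{18}.
\]
The next iterate $c'\sim\nu_{y,r}$ satisfies $\Psi(c'-a)\le2\Psi(c'-a')+2\|a'-a\|_L^2$.
Therefore
\[
\Exp\Psi(c'-a)\le\tfrac29\Psi(c-a)+2\eta.
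\]

Let $\psi_i$ be the expectation of $\Psi(c_i-a)$ times the indicator that $c_0,\dots,c_i$ all pass the test.
Then $\psi_0\le\|a\|_L^2\le(23D)^2$ and $\psi_i\le\frac29\psi_{i-1}+2\eta$.
It follows that $\psi_{J-1}\le(2/9)^{J-1}(23D)^2+3\eta$.
Applying \eqref{eq:klc} to $c=c_{J-1}$, followed by Pinsker and Jensen, proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Run Algorithm~\ref{alg:main} with Algorithm~\ref{alg:adapt} in place of $\step$.
Correctness follows from Lemmas~\ref{lem:ideal} and~\ref{lem:adapt}, by the same coupling as before.

There are $TJ\in\tO(\kappa)$ calls to $\step$.
Before each call we write the rounded vector $c$ to memory, and we sample the edges with probabilities $\min(1,2\beta Jw_er_e(c)^2)$.
These sum to $\tO(\kappa N)$, and the sample suffices to generate all probes of the call.
By Fact~\ref{fact:AW}(b) and Appendix~\ref{app}, one call takes quantum time $\tO(\sqrt{\kappa mN}+\kappa N)$.
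This proves the quantum bound.
Scanning all edges instead gives classical time $\tO(\kappa m+\kappa^2N)$.

Classically we can first reduce to $\cE=1$.
The function $F(x)-b^Tx$ is $1$-strongly convex and $\kappa$-smooth in $\|\cdot\|_L$.
Hence $O(\kappa\log(\kappa N))$ steps of gradient descent in this norm, each using one constant-accuracy Laplacian solve, find $x^*$ with $\|\nabla F(x^*)-b\|_{L^{-1}}\le1$.
Put $t_e=\chi_e^Tx^*$.
Under $\pi$, the vector $x-x^*$ is the gradient field with source $b-\nabla F(x^*)$ and $\kappa$-admissible potentials $U_e(t_e+t)-U_e(t_e)-U_e'(t_e)t$.
\end{proof}

\section{Matching Lower Bound: Hidden Anchors}\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\ell=\lfloor n/2\rfloor$ and $d=\lfloor m/n\rfloor\le n/4$, and note that $n\ge8$.
We encode a matrix $z\in\{0,1\}^{\ell\times d}$ in a graph.
Choose $\ell$ left nodes and $d$ right nodes, all different from $o$.
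Join left node $i$ to right node $j$ with weight $n^{10}$ if $z_{ij}=1$, and with weight $1$ otherwise.
Join $o$ with weight $n^{10}$ to all other nodes except the left ones.
The graph has at most $\ell d+n\le m$ edges, and a query to it costs $O(1)$ queries to $z$.

Let $x\sim\pi$, which is centered by symmetry.
If row $i$ contains a $1$, then the resistance between left node $i$ and $o$ is at most $2n^{-10}$.
By Fact~\ref{fact:lc}(c) in the norm $\|\cdot\|_L$, this also bounds the variance of $x_i$.
Hence $\Pr(|x_i|>n^{-3})\le2n^{-4}$.

If row $i$ is zero, then the conditional density of $x_i$ given the other entries is $e^{-P}$ with $P''\le\kappa d$.
Comparison with a Gaussian at the mode bounds this density by $\sqrt{\kappa d}\le n/2$.
Hence $\Pr(|x_i|\le n^{-3})\le n^{-2}$.
A sample that is $(1/4)$-close to $\pi$ thus identifies the nonzero rows with probability at least $3/4-1/(2n)\ge2/3$.

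Among matrices with at most one $1$ per row, let $X$ and $Y$ consist of those with $\lfloor\ell/2\rfloor$ and $\lfloor\ell/2\rfloor+1$ nonzero rows.
The sampler distinguishes $X$ from $Y$.
Each member of $X$ is at Hamming distance one from at least $p=\ell d/2$ members of $Y$, and each member of $Y$ from at least $p'=\ell/2$ members of $X$.
By~\cite{Amb}, distinguishing such sets takes $\Omega(\sqrt{pp'})=\Omega(\sqrt{mn})$ quantum queries.
A classical algorithm run on a member of $X$ must query each of its sensitive bits with probability at least $1/3$, so it makes $\Omega(p)=\Omega(m)$ queries.
\end{proof}

\section{Applications}\label{sec:apps}

\subsection{A Laplacian Solver with Gaussian Error}

\begin{claim}\label{claim:solver}
Let $\sqrt{n/m}\le\epsilon\le1$.
Given $b\neq0$ and $\cE\ge b^TL^{-1}b$, a quantum algorithm can output in time $\tO(\sqrt{mn}/\epsilon)$ a vector whose law is $\delta$-close to $\cN(L^{-1}b,\sigma^2L^{-1})$, where $\sigma^2=\epsilon^2\cE/n$.
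\end{claim}
\begin{proof}
Apply Theorem~\ref{thm:general} to $U_e(t)=t^2/2$ and the source $b/\sigma$, which satisfies $\|b/\sigma\|_{L^{-1}}^2\le n/\epsilon^2$.
Multiply the output by $\sigma$.
\end{proof}

This Gaussian has mean squared error at most $\epsilon^2\cE$ in the norm $\|\cdot\|_L$.
That matches the accuracy of the solver in~\cite{AW} when $\cE$ is tight up to a constant.
The voltage between nodes $s$ and $t$, however, has an error with standard deviation $\epsilon\sqrt{\cE R_{s,t}/n}$.
This is a factor $\sqrt n$ below what the norm bound implies.

\subsection{Effective Resistances}

\begin{claim}
For $1/\sqrt m\le\epsilon\le1$, a quantum algorithm can estimate a given effective resistance $R_{s,t}$ to relative error $\epsilon$, with probability $1-O(1/n)$, in time $\tO(\sqrt{mn}+\sqrt m/\epsilon)$.
\end{claim}
\begin{proof}
Obtain $\tR\in[R_{s,t},2R_{s,t}]$ from Fact~\ref{fact:AW}.
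Let $\cE=4\ln(n)/\epsilon^2$ and $\gamma=(\cE/\tR)^{1/2}$.
Apply Theorem~\ref{thm:general} with $\delta=1/n$ to the Gaussian field with $b^Tx=\gamma(x_s-x_t)$.
Under this field, $(x_s-x_t)/\gamma$ is Gaussian with mean $R_{s,t}$ and variance $R_{s,t}/\gamma^2\le\epsilon^2R_{s,t}^2/(2\ln n)$.
\end{proof}

Apers and de Wolf ask whether their $\widetilde\Omega(\sqrt{mn}/\epsilon)$ lower bound extends to estimating an effective resistance.
The claim shows that it does not when $\epsilon$ is polynomially small.
We can also remove the term $n/\epsilon^4$ from the cost of their resistance oracle.

\begin{claim}
For $\sqrt{n/m}\le\epsilon\le1$, a quantum algorithm can compute in time $\tO(\sqrt{mn}/\epsilon)$ an embedding of the nodes in dimension $O(\log(n)/\epsilon^2)$ such that, with probability $1-O(1/n)$, all squared distances are within a factor $1\pm\epsilon$ of the effective resistances.
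\end{claim}
\begin{proof}
Draw $k\in\Theta(\log(n)/\epsilon^2)$ free fields by Theorem~\ref{thm:algs} with $\delta=1/n$, and use them, divided by $\sqrt k$, as coordinates.
For exact samples the squared distance between $s$ and $t$ is $R_{s,t}/k$ times a chi-squared variable with $k$ degrees of freedom.
A union bound over the pairs finishes the proof.
\end{proof}

\subsection{Tall Matrices}

The proof of Theorem~\ref{thm:main} uses that the $\chi_e$ are incidence vectors only to solve linear systems quickly.
It therefore applies to any nonzero vectors $a_1,\dots,a_m$ spanning $\real^d$, with leverage scores in place of $w_eR_e$.
For even $\kappa$-admissible $U_i$, one can sample $\delta$-close to the density proportional to $\exp(-\sum_iU_i(a_i^Tx))$ from $O(\kappa^2d\log^4(d\kappa/\delta))$ sampled rows, by solving $\tO(\kappa)$ weighted least-squares problems on those rows.

\appendix

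\section{Gaussian Draws from an Approximate Solver}\label{app}

The analysis above assumed exact Gaussian draws.
We implement them by perturbing the right-hand side of a linear system, as in~\cite{PY}, and we add a little noise to mask the error of the solver.

\begin{lemma}\label{lem:gauss}
Let $Q=\sum_{i=1}^sc_i\chi_{e_i}\chi_{e_i}^T$ with $c_i>0$.
Suppose that $Q\succeq2^{-O(J)}I$ and that $\tr Q$ and $\|h\|$ are at most $2^{O(J)}$.
Then one can sample $O(2^{-J})$-close to $\cN(Q^{-1}h,Q^{-1})$ in classical time $\tO(s)$.
\end{lemma}
\begin{proof}
For independent standard Gaussians $g_i$, the vector $x=Q^{-1}(h+\sum_i\sqrt{c_i}\,g_i\chi_{e_i})$ has the required law.
The solver of~\cite{ST} finds $\tilde x$ with $\|\tilde x-x\|_Q\le\xi\|x\|_Q$ in time $\tO(s\log(1/\xi))$, with constant probability.
Repeating it $O(J)$ times and keeping the vector with the best least-squares objective reduces the failure probability to $2^{-J}$.

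We output $\tilde x+\zeta g$, where $g\sim\cN(0,I)$ and $\zeta=2^{-J}/\sqrt{\tr Q}$.
Two Gaussians with precision matrix $B$ whose means differ by $\Delta$ are $\|\Delta\|_B$-close.
Conditioning on $g$ shows that $x+\zeta g$ is $2^{-J}$-close to $x$.
Conditioning on $x$ and $\tilde x$ shows that the output is within $2^{-J}+\xi2^{O(J)}$ of $x+\zeta g$, since $\Exp\|x\|_Q\le2^{O(J)}$.
It suffices to take $\xi=2^{-C'J}$ for a large constant $C'$.
\end{proof}

We check the hypotheses along a run with exact draws.
The increment $y-x$ has $Q=M$ and $h=0$.
Step~6 of Algorithm~\ref{alg:step} has
\[
Q=M+\sum_{(e,j,z)\in A}v_ev_e^T/s_j,\qquad h=b+My+\sum_{(e,j,z)\in A}zv_e/s_j.
\]
Positive weights are at least $1$, so $\tr L^{-1}\le n^2$ and $Q\succeq L\succeq I/n^2$.
The weights are at most $\poly(n)$, so $r_e^2\ge R_e\ge1/\poly(n)$.
Thus $\tr M$, $\|b\|$ and all $\|v_e\|$ are at most $2^{O(J)}$.

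Outside an event of negligible probability, every $y$ is moderate, there are $\poly(N,\kappa,J)$ probes, and every reading has noise at most $2^J$.
By Lemma~\ref{lem:mix} and Markov's inequality, we may also assume that every iterate of Algorithm~\ref{alg:step} has $\|x\|_M\le2^JD$.
Then $\tr Q$ and $\|h\|$ are at most $2^{O(J)}$ in every draw.
Coupling the exact run with the implemented one, draw by draw, adds only a negligible error.

\end{document}
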